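# Uniform improvement of linear wavelet shrinkage in natural exponential families with quadratic variance functions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For Gaussian data at a fixed signal-to-noise ratio, diagonal linear shrinkage is asymptotically minimax over ellipsoids. We ask whether this holds in the other natural exponential families with quadratic variance functions. For Poisson, gamma, negative binomial and generalised hyperbolic secant data, and for binomial data with at least three trials, we construct a nonlinear correction to any symmetric linear contraction. Unless an explicit index of the matrix is small, the correction lowers the risk per observation by an amount independent of the sample size. It does so simultaneously for all mean vectors of bounded mean square whose entries do not concentrate at the boundary. For suitably centred smoothers with suitably bounded nonnegative eigenvalues, uniform improvement is impossible exactly when the matrix is asymptotically a block average. In the first four families it follows that Pinsker's theorem fails on Haar ellipsoids with known average and with weights that increase strictly with frequency and are bounded away from zero.

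*Some key words:* Admissibility; Conjugate prior; Minimax risk; Modulation estimator; Natural exponential family; Pinsker's theorem; Squared discrete wavelet transform.

## 1. INTRODUCTION

A modulator multiplies each empirical coefficient of a noisy signal by a number between zero and one. For Gaussian data, Pinsker (1980) showed that the best modulator is asymptotically minimax over an ellipsoid, with the exact constant. Beran & Dümbgen (1998) showed that modulators chosen from the data share this property at a fixed signal-to-noise ratio, where a positive fraction of the coefficients is retained. Antoniadis & Sapatinas (2001) extended modulation to natural exponential families with quadratic variance functions, and discussed its rate of convergence. It is natural to ask whether the exact optimality extends as well.

There are reasons to expect that it does. These families have conjugate priors with linear posterior means (Diaconis & Ylvisaker, 1979; Morris, 1983). When the mean is a fixed smooth function, they also admit Gaussian approximations (Grama & Nussbaum, 1998; Brown et al., 2010). At a fixed signal-to-noise ratio, however, each fine coefficient involves only a few observations, and these approximations do not apply. Li et al. (2025) obtain minimax risks for constrained exponential family regression, but as rates, which do not decide the question.

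The closest earlier work concerns a fixed number of observations. Cohen (1966) characterised the admissible linear estimators of a Gaussian mean. Brown & Farrell (1985) and Farrell et al. (1989) did so for Poisson and gamma means, where the admissible matrices form a much smaller class, with a block structure. For Poisson data, Dytso et al. (2020) showed that a nondegenerate prior with an affine posterior mean is a product of gamma distributions, and proved a stability version for diagonal matrices. These results give no lower bound on the improvement available over an inadmissible estimator. They therefore leave room for asymptotic minimaxity: in the Gaussian problem itself, the best linear estimator is generally not exactly minimax, but its excess risk is negligible.

We show that in the non-Gaussian families the excess is not negligible. Theorem 1 gives a correction whose gain does not depend on the dimension, under a bound on the mean square and a weak condition at the boundary. Binomial data must have at least three trials. Under centring and eigenvalue conditions, Theorem 2 identifies the smoothers that cannot be improved in this way. The starting point is the familiar fact that Bayes rules satisfy an integrability condition; Dytso et al. (2020), for example, use the symmetry of a Hessian. We write its failure as a commutator, and turn the commutator into an estimator.

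In § 2, we fix notation. In § 3, we construct the correction and prove the converse. In § 4, we apply the results to wavelet modulators and to Haar ellipsoids, find the order of the gain for large Poisson counts, and show that the restriction on the binomial family is necessary.

## 2. BACKGROUND MATERIAL

### 2·1. *Natural exponential families with quadratic variance functions*

We observe independent $Y_1,\ldots,Y_n$ from one family with densities $\exp\{\eta y-\psi(\eta)\}$. Their means $\mu_i$ lie in the open mean space $\Omega$, and their variances are
$$V(\mu_i)=v_0+v_1\mu_i+v_2\mu_i^2 .$$
Apart from the Gaussian there are five basic families (Morris, 1982), with $r>0$ known:

(i) Poisson, $V=\mu$;

(ii) gamma, $V=\mu^2/r$;

(iii) negative binomial, $V=\mu+\mu^2/r$;

(iv) generalised hyperbolic secant, $V=r+\mu^2/r$;

(v) binomial with $r$ trials, $V=\mu-\mu^2/r$.

We call (i)–(iii) *one-sided*. They have $\Omega=(0,\infty)$, and for them we put $\mathcal S=\{1\}$. We call (iv) and (v) *symmetric*, since they are invariant under reflection about $\mu_*=0$ and $\mu_*=r/2$ respectively. For them we put $\mathcal S=\{-1,1\}$.

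Until § 4·4 the family is one of (i)–(v), with $r\geq3$ in (v). A prime denotes differentiation in $\mu$ and a dot differentiation in $\eta$. Thus, if $F=E\{f(Y)\}$, then $\dot F=VF'=\operatorname{cov}\{Y,f(Y)\}$.

The conjugate prior with centre $m\in\Omega$ and weight $n_0>0$ has density proportional to $\exp[n_0\{m\eta-\psi(\eta)\}]$. Its posterior mean of $\mu$, given $N$ observations with common mean, is $(n_0m+\sum Y_i)/(n_0+N)$. If $n_0>v_2$, the prior variance of $\mu$ is $V(m)/(n_0-v_2)$ (Diaconis & Ylvisaker, 1979; Morris, 1983).

### 2·2. *Wavelet modulators*

Write $\operatorname{ave}(x)=n^{-1}\sum x_i$, and take products of vectors componentwise. The risk of an estimator is
$$\rho(\hat\mu,\mu)=E\operatorname{ave}\{(\hat\mu-\mu)^2\}.$$
The coordinate vectors are $e_i$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

For $n=2^J$, let $W=(w_{ti})$ be the periodised discrete wavelet transform associated with a compactly supported orthonormal wavelet whose scaling function is bounded. We number the levels from the finest. Level $j=1,\ldots,J$ has $n2^{-j}$ coefficients $\theta_{jk}$ of $\mu$, and there is one scaling coefficient. A modulator $h\in[0,1]^n$ gives the estimator $AY$ with $A=W^{\rm T}\operatorname{diag}(h)W$. It is *levelwise* if it has a single value $h_j$ on each level.

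## 3. UNIFORM IMPROVEMENT OF LINEAR ESTIMATORS

### 3·1. *Introduction*

Let $\delta=AY+b$, where $A$ is symmetric and $\|A\|\leq1$. Put $B=A^2$ and
$$d_{ik}=\min_{s\in\mathcal S}\|Ae_i-sAe_k\|,\qquad \gamma_i=\sum_kA_{ik}^2d_{ik}^2,\qquad \Gamma(A)=\operatorname{ave}(\gamma).$$
The index $\Gamma(A)$ measures how strongly $A$ couples observations that it treats differently. Since $d_{ik}^2\leq2$, we have $\gamma_i\leq2B_{ii}\leq2$.

For a vector function $g(Y)$, write $\langle g\rangle=E\operatorname{ave}\{(\delta-\mu)g\}$. Then
$$\rho(\delta-tg,\mu)=\rho(\delta,\mu)-2t\langle g\rangle+t^2E\operatorname{ave}(g^2).\tag{1}$$
We seek one $g$ for which $\langle g\rangle$ is bounded away from zero, whatever the value of $\mu$.

Let $\beta=E(\delta-\mu)$, $V_i=V(\mu_i)$ and $\partial_j=\partial/\partial\eta_j$. If $f(Y)$ has polynomial growth and mean $F$, then
$$E\{(\delta_i-\mu_i)f(Y)\}=L_iF,\qquad L_i=\beta_i+\sum_jA_{ij}\partial_j .\tag{2}$$
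Since $\partial_j\beta_k=(A-I)_{kj}V_j$, these operators satisfy
$$L_iL_k-L_kL_i=A_{ik}(V_i-V_k).\tag{3}$$
For Gaussian data the right-hand side is zero. Otherwise (3) yields a gain wherever coupled observations have unequal variances. Further corrections will cover the mean vectors for which they do not.

### 3·2. *Construction of the correction*

Let $\mathcal V$ be the closure of $V(\Omega)$.

**LEMMA 1.** *There are a bounded function $\varphi$ and a function $\varphi^*$ with $|\varphi^*(y)|\leq C(1+|y|)$ such that $\Phi(\mu)=E\varphi(Y)$ has the following properties.*

(a) *$E\varphi^*(Y)=\mu\Phi(\mu)$.*

(b) *Both $\Phi$ and $|\dot\Phi|$ extend to continuous functions of $V(\mu)$ on $\mathcal V$. The first, written $\Phi=P(V)$, is strictly increasing. The function $G=V'\dot\Phi$ is positive on $\Omega$, except at $\mu_*$.*

(c) *In the binomial family $\Phi=V$. In the others $\Phi<0$, $\dot\Phi^2\leq V|\Phi|$, and $\Phi\to0$ as $|\mu|\to\infty$.*

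*Proof.* In the binomial family, every polynomial in $\mu$ of degree at most $r$ has an unbiased estimator. Take those of $V$ and $\mu V$.

In the other families we choose $-1\leq\varphi\leq0$, so that $\dot\Phi^2\leq V|\Phi|$ by the Cauchy–Schwarz inequality. The one-sided cases are as follows.

| Family | $-\varphi(y)$ | $-\varphi^*(y)$ | $-\Phi(\mu)$ |
|---|---|---|---|
| Poisson | $1(y=0)$ | $1(y=1)$ | $e^{-\mu}$ |
| Gamma | $e^{-y}$ | $ry\int_0^1u^{r-1}e^{-uy}\,du$ | $(1+\mu/r)^{-r}$ |
| Negative binomial | $1(y=0)$ | $r\binom{y+r-1}{y}^{-1}1(y\geq1)$ | $(1+\mu/r)^{-r}$ |

Here $|\varphi^*(y)|\leq y$, and (a)–(c) follow by direct summation or integration.

In family (iv) the density is $(\cos\eta)^re^{\eta y}f(y)$ for $|\eta|<\pi/2$, where $f(y)$ is proportional to the squared modulus of the gamma function at $(r+\mathrm iy)/2$. By Stirling's formula,
$$f(y)\asymp(1+|y|)^{r-1}e^{-\pi|y|/2}.$$
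Take $\varphi(y)=-e^{-|y|}$. Then $\Phi$ is even, and $|\Phi|\leq C(\cos\eta)^r\to0$ as $|\mu|\to\infty$. Moreover
$$\dot\Phi=\operatorname{cov}\{|Y|\tanh(\eta|Y|),\,\varphi(Y)\}$$
has strictly the sign of $\eta$. This gives (b) and (c).

The law of $Y$ is infinitely divisible with no Gaussian part, and its Lévy measure is $\nu(dx)=re^{\eta x}\{2x\sinh(\pi x/2)\}^{-1}dx$. For such a law and a bounded Lipschitz function $\varphi$,
$$\operatorname{cov}\{Y,\varphi(Y)\}=E\int x\{\varphi(Y+x)-\varphi(Y)\}\,\nu(dx);$$
see Arras & Houdré (2019, Ch. 3). A change of variable shows that (a) holds with
$$\varphi^*(y)=y\varphi(y)-\int\frac{r\{\varphi(y)-\varphi(y-x)\}}{2\sinh(\pi x/2)}\,\frac{f(y-x)}{f(y)}\,dx .$$
If $\ell(x)$ is the distance from $x$ to the interval between $0$ and $y$, the integrand is bounded in modulus by
$$Ce^{-\pi\ell(x)}\{(1+|y-x|)/(1+|y|)\}^{r-1}.$$
The integral of this bound is at most $C(1+|y|)$. □

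**LEMMA 2.** *Let $R\geq0$ be continuous on $\mathcal V^2$ and zero on the diagonal. Suppose that $R(v,v')/(1+v+v')$ is bounded, and tends to zero as $\min(v,v')\to\infty$. Then for each $\epsilon>0$ there is a $\lambda>0$ such that*
$$R(v,v')\leq\epsilon(1+v+v')+\lambda(v-v')\{P(v)-P(v')\}.$$

*Proof.* On a compact part of $\mathcal V^2$, the set where $R\geq\epsilon$ is compact and avoids the diagonal. The last product is bounded away from zero there, so a large $\lambda$ suffices. This settles the case of bounded $\mathcal V$.

Otherwise choose $\bar v\in\mathcal V$ so that $R\leq\epsilon(1+v+v')$ when $\min(v,v')\geq\bar v$. It remains to consider $\min(v,v')\leq\bar v$ and $\max(v,v')\geq2\bar v+1$. The product is then at least $(1+v+v')\{P(2\bar v+1)-P(\bar v)\}/3$, and again a large $\lambda$ suffices. □

Write $\varphi_i=\varphi(Y_i)$ and $\varphi_i^*=\varphi^*(Y_i)$. Put $\omega=v_1\varphi+2v_2\varphi^*$, so that $\omega(Y)$ has mean $U=V'\Phi$. Define
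$$g^{(1)}_i=\sum_{k\neq i}A_{ik}\{\delta_k(\varphi_i-\varphi_k)-Y_k\varphi_i+\varphi_k^*\},$$
$$g^{(2)}=Au,\qquad u_i=\sum_{k\neq i}A_{ik}^2\{\omega(Y_i)-V'(Y_i)\varphi_k\},$$
$$g^{(3)}=-A\{\gamma\,\omega(Y)\}.$$

**THEOREM 1.** *Let the family be one of* (i)–(v), *with $r\geq3$ in* (v). *Fix $M,\kappa>0$ and a compact set $K\subset\Omega$. There are constants $t_1,t_2,t_3\geq0$ and $\Delta>0$, depending only on the family, $M$, $\kappa$ and $K$, with the following property. For every $n$, every symmetric $A$ with $\|A\|\leq1$, and every $b$ with $\operatorname{ave}(b^2)\leq M$, the estimator*
$$\hat\mu=\delta-t_1g^{(1)}-t_2g^{(2)}-t_3g^{(3)}$$
*satisfies*
$$\rho(\hat\mu,\mu)\leq\rho(\delta,\mu)-\Delta$$
*for all $\mu\in\Omega^n$ such that*
$$\operatorname{ave}(\mu^2)\leq M,\qquad \operatorname{ave}\{\gamma\,1_K(\mu)\}\geq\kappa .\tag{4}$$

*Proof.* Here $C$ depends only on the family and $M$, and a subscript $i$ on a function of the mean denotes its value at $\mu_i$. Put $z=A\beta$. The averages of $z^2$, $V(\mu)$, $E(Y^2)$ and $E(\delta^2)$ are at most $C$.

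The off-diagonal part $A^\circ$ of $A$ has norm at most 2, and
$$g^{(1)}=\varphi\,A^\circ(\delta-Y)-A^\circ(\delta\varphi-\varphi^*).$$
Also $|u_i|\leq C(1+|Y_i|)$, because $\sum_kA_{ik}^2\leq1$. Hence
$$E\operatorname{ave}\{(g^{(l)})^2\}\leq C\qquad(l=1,2,3).\tag{5}$$

*Step 1: unequal variances.* Put $F_{ik}=A_{ik}(\Phi_i-\Phi_k)=-F_{ki}$. By independence, Lemma 1(a) and (2), we have $E(g_i^{(1)})=\sum_kL_kF_{ik}$. Applying (2) again, and then (3), gives
$$n\langle g^{(1)}\rangle=\sum_{i,k}L_iL_kF_{ik}=\frac12\sum_{i,k}A_{ik}^2(V_i-V_k)(\Phi_i-\Phi_k).\tag{6}$$

*Step 2: nearly equal variances.* The term in braces in $u_i$ has mean $Q_{ik}=V_i'(\Phi_i-\Phi_k)$. By (2),
$$n\langle g^{(2)}\rangle=\sum_{i\neq k}A_{ik}^2\bigl[z_iQ_{ik}+B_{ii}\{G_i+2v_2V_i(\Phi_i-\Phi_k)\}-B_{ik}V_i'\dot\Phi_k\bigr].$$
Let $B^*_{ik}=\max_{s\in\mathcal S}sB_{ik}$. In a one-sided family $V'$ and $\dot\Phi$ are positive, and in a symmetric family $B_{ik}^*=|B_{ik}|$. In both cases
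$$-B_{ik}V_i'\dot\Phi_k\geq-B^*_{ik}G_i-|V_i'|\,\bigl||\dot\Phi_i|-|\dot\Phi_k|\bigr| .$$
Since $d_{ik}^2=B_{ii}+B_{kk}-2B^*_{ik}$, the symmetry of $A$ gives
$$\sum_{i\neq k}A_{ik}^2(B_{ii}-B_{ik}^*)G_i=\frac12\sum_i\gamma_iG_i+\frac12\sum_{i,k}A_{ik}^2B_{ii}(G_i-G_k).$$
For $\epsilon>0$ we also have $z_iQ_{ik}\geq-\epsilon z_i^2-Q_{ik}^2/\epsilon$. Therefore
$$\langle g^{(2)}\rangle\geq\tfrac12\operatorname{ave}(\gamma G)-C\epsilon-n^{-1}\sum_{i,k}A_{ik}^2R_{ik},$$
where
$$R_{ik}=Q_{ik}^2/\epsilon+2|v_2|V_i|\Phi_i-\Phi_k|+|V_i'|\,\bigl||\dot\Phi_i|-|\dot\Phi_k|\bigr|+|G_i-G_k| .$$

Now $V'^2=4v_2V+v_1^2-4v_0v_2$. So, by Lemma 1(b) and (c), $R_{ik}$ is a function of $(V_i,V_k)$ satisfying the hypotheses of Lemma 2. Combining that lemma with (6), we obtain a constant $\lambda=\lambda(\epsilon)$ for which
$$\langle g^{(2)}+2\lambda g^{(1)}\rangle\geq\tfrac12\operatorname{ave}(\gamma G)-C\epsilon .\tag{7}$$
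In a one-sided family, the first term on the right is at least $\frac12\kappa\min_KG>0$. Choosing $\epsilon$ small bounds (7) away from zero.

*Step 3: the centre of a symmetric family.* Here $G(\mu_*)=0$, so (7) is not enough. We have $U(\mu_*)=0$ and $\dot U=2v_2V\Phi+G$. By Lemma 1(c), $v_2\Phi<0$, so $c_*=-\dot U(\mu_*)/2$ is positive.

For every $\epsilon'>0$ there is a $\lambda'>0$ such that, on $\Omega$,
$$U^2/\epsilon'+(\dot U+c_*1_K)_+\leq\lambda'G+\epsilon'(1+V).\tag{8}$$
Indeed, the left-hand side tends to zero at $\mu_*$, and is $o(1+V)$ at both ends of $\Omega$ by Lemma 1(c). On the remaining compact set it is bounded and $G$ is bounded away from zero.

By (2), (8) and the inequalities $\gamma_i/2\leq B_{ii}\leq1$,
$$\begin{aligned}\langle g^{(3)}\rangle&=-n^{-1}\sum_i\gamma_i(z_iU_i+B_{ii}\dot U_i)\\&\geq\tfrac12c_*\operatorname{ave}\{\gamma^21_K(\mu)\}-\lambda'\operatorname{ave}(\gamma G)-C\epsilon' .\end{aligned}$$
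The first term is at least $c_*\kappa^2/2$. Adding $2\lambda'$ times (7) gives
$$\langle g^{(3)}+2\lambda'g^{(2)}+4\lambda\lambda'g^{(1)}\rangle\geq\tfrac12c_*\kappa^2-C\epsilon'-C\lambda'\epsilon .$$
Choose $\epsilon'$ and then $\epsilon$ so that the right-hand side is at least $c_*\kappa^2/4$.

In every family we have found a fixed combination $g$ with $\langle g\rangle\geq c_1>0$. By (5), $E\operatorname{ave}(g^2)\leq C_1$. Taking $t=c_1/C_1$ in (1) proves the theorem with $\Delta=c_1^2/C_1$. □

*Remark 1.* Some condition at the boundary is needed. For Poisson data with $b=0$, the risk of $\delta$ tends to zero with $\mu$, so there is nothing to gain near the origin.

### 3·3. *The smoothers that cannot be improved*

A *block average* is a matrix
$$A^0=\sum_Dh_D\,s_Ds_D^{\rm T}/|D|,$$
where $D$ runs through a partition of $\{1,\ldots,n\}$, and $s_D$ has entries in $\mathcal S$ on $D$ and zeros elsewhere.

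Fix $m\in\Omega$, with $m=\mu_*$ in a symmetric family. For a sequence of matrices $A_n$, put $\delta_n=m+A_n(Y-m)$. Let $\Theta_n(M)$ be the set of $\mu$ with $\operatorname{ave}(\mu^2)\leq M$ and $\operatorname{ave}|\eta(\mu)|\leq M$. The largest uniform gain over $\delta_n$ is
$$\Delta_n(M)=\sup_{\hat\mu}\inf_{\mu\in\Theta_n(M)}\{\rho(\delta_n,\mu)-\rho(\hat\mu,\mu)\}.$$

**THEOREM 2.** *Let the family be as in Theorem 1 and $m$ as above. Suppose that the $A_n$ are symmetric with eigenvalues in $[0,\bar h]$, where $0<\bar h<1/\max(1,1+v_2)$. There is an $M_0$, depending only on the family, $m$ and $\bar h$, such that for each $M\geq M_0$ the following are equivalent:*

(a) *$\Gamma(A_n)\to0$;*

(b) *$n^{-1}\|A_n-A_n^0\|_F^2\to0$ for some block averages $A_n^0$ with $h_D\in[0,\bar h]$;*

(c) *$\Delta_n(M)\to0$.*

*Proof.* *(c) implies (a).* Suppose that $\Gamma(A_n)\geq2\kappa$ along a subsequence. By Markov's inequality there is a compact $K\subset\Omega$ that misses at most $\kappa n/2$ entries of any $\mu\in\Theta_n(M)$. Since $\gamma_i\leq2$, condition (4) holds on $\Theta_n(M)$. Theorem 1, with $M$ enlarged if necessary to accommodate $b=(I-A_n)m$, contradicts (c).

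*(a) implies (b).* Drop the subscript $n$ and take $0<\tau\leq1$. Join $i$ and $k$ if $\|Ae_i\|>\tau$, $\|Ae_k\|>\tau$ and $d_{ik}\leq\tau^3/10$. Let the blocks $D$ be the connected components of this graph.

Consider a connected set of $N$ indices, with $2\leq N\leq5/\tau^2$. Choosing signs $s_i\in\mathcal S$ along a spanning tree puts all the vectors $s_iAe_i$ within $\tau/2$ of one of them. Hence
$$N\tau/2\leq\Bigl\|A\sum s_ie_i\Bigr\|\leq N^{1/2},$$
so $N\leq4/\tau^2$. As $(4/\tau^2,5/\tau^2]$ contains an integer, no component has more than $4/\tau^2$ elements. The choice of signs therefore applies to each whole component, and defines $s_D$.

Let $\Pi$ be the orthogonal projection on the span of the $s_D$. Then $\|A(I-\Pi)\|_F^2\leq n\tau^2/4$, and so $\|A-\Pi A\Pi\|_F^2\leq n\tau^2$. The block-diagonal part $A^0$ of $\Pi A\Pi$ is a block average with $h_D\in[0,\bar h]$.

An entry of $A$ outside the blocks either lies in a row or column of norm at most $\tau$, or has $d_{ik}>\tau^3/10$. Consequently
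$$n^{-1}\|A-A^0\|_F^2\leq3\tau^2+100\,\Gamma(A)/\tau^6 .$$
Letting $\tau\to0$ slowly enough gives (b).

*(b) implies (c).* We may put $h_D=0$ on blocks larger than $n^{1/2}$ and split them into singletons, since there are at most $n^{1/2}$ such blocks.

Independently for each block, draw $\xi_D$ from the conjugate prior with centre $m$ and weight $n_0=|D|(1-h_D)/h_D$. If $h_D=0$, put $\xi_D=m$. For $i\in D$ set $\mu_i=m+(s_D)_i(\xi_D-m)$. The posterior mean is then
$$\delta^0=m+A_n^0(Y-m).$$
Note that $n_0\geq|D|n_1$, where $n_1=(1-\bar h)/\bar h>\max(0,v_2)$. The variance formula in § 2·1 shows that the marginal covariance matrix of $Y$ has bounded norm. By (b), the Bayes risk of $\delta_n$ thus exceeds that of $\delta^0$ by $o(1)$.

The prior density of $\eta(\xi_D)$ is proportional to $\exp\{-n_0k(\eta)\}$, where $k\geq0$ is convex, vanishes at $\eta(m)$ and has compact sublevel sets. Its ratio to the density with weight $n_1$ is nonincreasing in $k$. On $\{k>1\}$ this ratio is therefore at most the reciprocal of the probability of $\{k\leq1\}$ under weight $n_1$. It follows that the variables $\mu_i^2+|\eta(\mu_i)|$ are uniformly integrable.

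Let $M_0$ exceed the supremum of their expectations. The weak law of large numbers gives $\operatorname{pr}\{\mu\in\Theta_n(M)\}\to1$. Uniform integrability then gives
$$E[\{1+\operatorname{ave}(\mu^2)\}\,1\{\mu\notin\Theta_n(M)\}]\to0 .$$
Suppose that estimators gain a fixed $\Delta>0$ on $\Theta_n(M)$ along a subsequence. Projecting them on the ball $\operatorname{ave}(x^2)\leq M$ preserves the gain. By the last display, their Bayes risk is then below that of $\delta_n$ by at least $\Delta-o(1)$. This contradicts the optimality of $\delta^0$. □

*Remark 2.* For Gaussian data, every symmetric matrix with eigenvalues in $[0,\bar h]$, $\bar h<1$, gives a Bayes rule. There (c) holds for all such sequences when $M$ is large.

## 4. APPLICATIONS AND COMPARISONS

### 4·1. *Wavelet modulators*

The index $\gamma_i$ can be bounded below in terms of the squared discrete wavelet transform $(w_{ti}^2)$, which Antoniadis & Sapatinas (2001) used to estimate variances.

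**PROPOSITION 1.** *If $A=W^{\rm T}\operatorname{diag}(h)W$ with $h\in[0,1]^n$, then*
$$\gamma_i\geq\frac1{32}\sum_{s,t}w_{si}^2w_{ti}^2\,h_s^2h_t^2(h_s-h_t)^2 .$$

*Proof.* Put $u=Ae_i$ and $N=\|u\|$; we may assume $N>0$. The set $T=\{k:|(Au)_k|\geq N^2/2\}$ has at most $4/N^2$ elements. For $k\notin T$, projection on $u$ gives $d_{ik}\geq N/2$. Hence $\sum_{k\notin T}u_k^2\leq4\gamma_i/N^2$.

Let $z$ be a unit vector orthogonal to $u$. Then $|(Az)_k|\leq d_{ik}$, so $\sum_ku_k^2(Az)_k^2\leq\gamma_i$. Splitting the sum at $T$, we find
$$|z^{\rm T}Au|=\Bigl|\sum_ku_k(Az)_k\Bigr|\leq(|T|\gamma_i)^{1/2}+2\gamma_i^{1/2}/N\leq4\gamma_i^{1/2}/N .$$
Maximising over $z$ gives $(A^2)_{ii}(A^4)_{ii}-(A^3)_{ii}^2\leq16\gamma_i$. Finally, substitute $(A^p)_{ii}=\sum_tw_{ti}^2h_t^p$. □

**COROLLARY 1.** *Let the family be as in Theorem 1 and $W$ as in § 2·2. Let $h_1,h_2,\ldots\in[0,1]$ be a fixed nondecreasing sequence that is not eventually constant; for Haar wavelets it suffices that the sequence takes two distinct nonzero values. Fix $M,\kappa>0$ and a compact $K\subset\Omega$. For large $n$, the risk of the levelwise modulator can be lowered by a positive amount independent of $n$, simultaneously for all $\mu$ with $\operatorname{ave}(\mu^2)\leq M$ and $\operatorname{ave}\{1_K(\mu)\}\geq\kappa$.*

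*Proof.* By Theorem 1 it suffices to bound $\min_i\gamma_i$ away from zero. For Haar wavelets the $w_{ti}^2$ at level $j$ sum to $2^{-j}$, and Proposition 1 applies at once.

In general, let $\Pi_j$ be the projection on the scaling vectors that remain after $j$ steps. These vectors have entries $O(2^{-j/2})$, supports of length $O(2^j)$ and bounded overlap. Hence $(\Pi_j)_{ii}\leq C2^{-j}$. Since $\Pi_j$ preserves constants, $\Pi_je_i$ has sum one. It has $O(2^j)$ nonzero entries, so $(\Pi_j)_{ii}\geq2^{-j}/C$.

Thus, for some fixed $l$, the $w_{ti}^2$ at levels $j+1,\ldots,j+l$ sum to at least $2^{-j-1}/C$. Choose two such ranges of levels on which $h$ is positive, with every value on the first below every value on the second. Proposition 1 completes the proof. □

### 4·2. *Minimax estimation over ellipsoids*

Take the Haar basis and put $x_j(\mu)=n^{-1}\sum_k\theta_{jk}^2$. Fix $m\in\Omega$, $c>0$ and weights $a_1>a_2>\cdots\geq1$. An example is the Sobolev weighting $a_j=1+\ell2^{-2sj}$, with $\ell,s>0$. Define
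$$\mathcal E_n=\Bigl\{\mu\in\Omega^n:\operatorname{ave}(\mu)=m,\ \sum_{j=1}^Ja_jx_j(\mu)\leq c\Bigr\}.$$
Let $R_n$ be the minimax risk over $\mathcal E_n$, and $R_n^{\rm lin}$ the minimax risk among affine estimators. For Gaussian data, Pinsker's theorem gives $R_n/R_n^{\rm lin}\to1$.

**THEOREM 3.** *In each of the families* (i)–(iv), *$R_n^{\rm lin}$ converges to a limit $R^{\rm lin}>0$, and*
$$\limsup_{n\to\infty}R_n<R^{\rm lin}.$$
*Moreover, consider any modulation estimator whose data-dependent multipliers are constant on each of $o(n)$ prescribed runs of consecutive coefficients that partition the transform. Its maximum risk over $\mathcal E_n$ has lower limit at least $R^{\rm lin}$.*

*Proof.* *The linear problem.* Exchanging the two halves of a dyadic interval preserves $\mathcal E_n$. Averaging over the group generated by these exchanges reduces the affine problem to levelwise modulators, with the scaling coefficient set to its known value. Their risk is
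$$\rho(h,x)=\sum_j\{(1-h_j)^2x_j+2^{-j}h_j^2\bar V\},\qquad \bar V=V(m)+v_2\sum_jx_j .$$

The closure $X_J$ of $x(\mathcal E_n)$ consists of the $x\geq0$ with $\sum a_jx_j\leq c$ which, in the one-sided families, also satisfy
$$x_j\leq m^2+\sum_{l>j}x_l\qquad(j=1,\ldots,J).\tag{9}$$
Condition (9) is necessary because a Haar coefficient of a positive vector is bounded by the corresponding scaling coefficient. It is sufficient because of the vectors $m\prod_j(1+t_j\epsilon_j)$, where $0\leq t_j<1$ and $\epsilon_j$ is the sign pattern of level $j$. These have $x_j=t_j^2(m^2+\sum_{l>j}x_l)$.

The risk is convex in $h$ and affine in $x$, so it has a saddle point $(h^{(n)},x^{(n)})$. At this point $h_j=2^jx_j/(2^jx_j+\bar V)$, and
$$R_n^{\rm lin}=\max_{x\in X_J}\sum_j\frac{x_j\bar V}{2^jx_j+\bar V}=\bar V^{(n)}\sum_j2^{-j}h_j^{(n)} .\tag{10}$$
This is positive, at most $c$, and nondecreasing in $J$. Hence $R^{\rm lin}$ exists.

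*The strict inequality.* Take a subsequence along which $R_n$ tends to its upper limit, and along which $\bar V^{(n)}$ and every $x_j^{(n)}$ converge. The limits $h_j$ are less than one, and by (10) they are not all zero. We claim that they take two distinct nonzero values.

Suppose not, and choose $j$ with $h_j>0$; then $h_{j+1}\leq h_j$. The coefficient of $x_j$ in $\rho(h^{(n)},x)$ is
$$p_j=(1-h_j^{(n)})^2+v_2\sum_l2^{-l}(h_l^{(n)})^2 .$$
Since $v_2\geq0$ and $a_{j+1}<a_j$, we have $p_{j+1}/a_{j+1}>p_j/a_j$ for large $n$. Decreasing $x_j^{(n)}$ by $t/a_j$ and increasing $x^{(n)}_{j+1}$ by $t/a_{j+1}$ therefore raises the risk. For small $t>0$ this move stays in $X_J$, unless (9) is imposed and is an equality at level $j+1$. As $x^{(n)}$ is a maximiser, that equality must hold for all large $n$.

This is impossible if $h_{j+1}=0$, since then $x^{(n)}_{j+1}\to0$. By induction, $h_l=h_j$ for all $l\geq j$. The limits $x_l$, $l\geq j$, are then proportional to $2^{-l}$, so that $x_{j+1}=\sum_{l>j+1}x_l$. Thus (9) at level $j+1$ has slack at least $m^2-o(1)$, a contradiction.

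By the claim and Proposition 1, the minimax affine estimators have $\min_i\gamma_i$ bounded away from zero along the subsequence. On $\mathcal E_n$ we have $\operatorname{ave}(\mu^2)\leq m^2+c$. By Chebyshev's inequality, and the Paley–Zygmund inequality in the one-sided families, a fixed positive fraction of the entries of $\mu$ lies in a fixed compact subset of $\Omega$. Theorem 1 now gives $R_n\leq R_n^{\rm lin}-\Delta$ along the subsequence.

*Data-dependent multipliers.* Extend a vector in $\mathcal E_{n'}$, $n'=2^{J'}$, periodically to length $n$. Cut the runs at the boundaries between levels. All but $o(n)$ coefficients then lie in runs whose lengths tend to infinity.

On such a run at level $j\leq J'$, the empirical coefficients $\hat\theta$ are independent, with periodic distributions. The averages of $\theta^2$, $\theta\hat\theta$ and $\hat\theta^2$ converge in probability to $2^jx_j$, $2^jx_j$ and $2^jx_j+\bar V$. So even the multiplier that minimises the realised loss on the run has limiting average loss $2^jx_j\bar V/(2^jx_j+\bar V)$.

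Summing over runs and using Fatou's lemma, the lower limit of the risk is at least the first sum in (10). Maximise over $\mathcal E_{n'}$ and let $n'\to\infty$. □

*Remark 3.* The last assertion covers the modulators that are constant on runs of length about $\log\log n$, considered in Remark 2 of Antoniadis & Sapatinas (2001). It does not cover their coordinatewise rule (12). Our correction depends on the ellipsoid, and we do not identify the minimax constant.

### 4·3. *The size of the gain: The Poisson case*

The constant in Theorem 1 comes from a compactness argument. For Poisson data we can determine its order on ellipsoids as the counts grow, at a fixed signal-to-noise ratio.

**PROPOSITION 2.** *For Poisson data, take $c=c_0m$ in the definition of $\mathcal E_n$. There are $c_1,m_0>0$, depending only on $c_0$ and the weights, such that for $m\geq m_0$*
$$\frac{c_1}{m}\leq\liminf_{n\to\infty}\Bigl(1-\frac{R_n}{R_n^{\rm lin}}\Bigr)\leq\limsup_{n\to\infty}\Bigl(1-\frac{R_n}{R_n^{\rm lin}}\Bigr)\leq\frac{c_0}{m}.$$

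*Proof.* *The right-hand inequality.* We use the beta cascades of Kolaczyk (1999) and Timmermann & Nowak (1999). Take $x\in X_{J'}$ with $\sum a_jx_j<c$, and put $u_j=x_j/(m^2+c)$ and $q=(1+c_0/m)^{-1}$.

Give each dyadic interval of length $2^{J'}$ the total mean $m2^{J'}$. Split the total $\Lambda$ of each interval of length $2^j$ in proportions $(1\pm Z)/2$. Here the variables $Z$ are independent symmetric beta variables on $(-1,1)$ with variance $u_j$, and $Z=0$ if $u_j=0$. The Haar coefficient of the interval is $2^{-j/2}\Lambda Z$.

Since $\prod_l(1+u_l)\leq(1-\sum_lu_l)^{-1}\leq1/q$, we have $E\{x_j(\mu)\}\leq x_j$. Thus $\operatorname{pr}(\mu\in\mathcal E_n)\to1$. The prior is bounded, so $\liminf R_n$ is at least its Bayes risk.

Reveal all the other proportions. Given the count $N\sim{\rm Po}(\Lambda)$ in the interval, the expected posterior variance of $Z$ is $u_j\nu/(\nu+N)$, where $\nu=(1-u_j)/u_j$. Apply Jensen's inequality in $N$, and then in $\Lambda$, whose mean is $\lambda=m2^j$. The Bayes risk for the coefficient is at least
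$$2^{-j}\frac{\lambda^2u_j\nu}{\nu+\lambda}=m\,\frac{\lambda u_j(1-u_j)}{\lambda u_j+1-u_j}\geq q\,\frac{2^jx_jm}{2^jx_j+m},$$
because $\lambda u_j=q2^jx_j/m$ and $1-u_j\geq q$. By (10), $\liminf R_n\geq qR^{\rm lin}$, and $1-q\leq c_0/m$.

*The left-hand inequality.* Let $m\geq\max(1,8c_0)$, so that (9) is redundant. Maximising (10) gives $h_j^{(n)}=\{1-(\xi_na_j)^{1/2}\}_+$, where $\xi_n$ does not depend on $m$ and increases to a limit in $(0,1]$. Fix a level $j$ at which the limit of $h_j^{(n)}$ is positive.

Consider an interval of length $2^j$. Let $S,S'$ be the counts in its two halves, with means $\Lambda,\Lambda'$, and let $d,d'$ be the sums over these halves of the minimax affine estimator. Then $d-d'=h_j^{(n)}(S-S')$. The coefficient of $S'$ in $d$, and of $S$ in $d'$, is
$$\alpha=\sum_{l>j}2^{j-1-l}h_l^{(n)}-h_j^{(n)}/2 .$$
It has a positive limit, since the weights decrease strictly.

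Put $f=f(S,S')=\tanh\{(S-S')/m^{1/2}\}$ and
$$g=(d'+\alpha)f-S'f(S,S'-1),\qquad g'=Sf(S-1,S')-(d+\alpha)f .$$
The Poisson identity $E\{SF(S-1)\}=\Lambda E\{F(S)\}$ (Hudson, 1978) yields
$$E\{(d-\Lambda)g+(d'-\Lambda')g'\}=\alpha h_j^{(n)}E\{(S-S')f\}\geq0 .$$
By Chebyshev's inequality, at least half of the intervals have $\Lambda+\Lambda'\geq m$. On these, the Paley–Zygmund inequality for $(S-S')^2$ bounds the last expectation below by a constant multiple of $m^{1/2}$.

Also $|g|\leq|d'-S'|+\alpha+S'/m^{1/2}$, and similarly for $g'$. Hence the sum of $E(g^2+g'^2)$ over the intervals is at most $Cnm$.

Subtract $tg$ and $tg'$ from the estimates on the two halves of each interval. The risk falls by at least $2c_2tm^{1/2}-C_2t^2m$ throughout $\mathcal E_n$, for positive constants $c_2$ and $C_2$ free of $m$ and of large $n$. Optimising $t$ gives a gain $c_2^2/C_2$, whereas $R_n^{\rm lin}\leq c_0m$. □

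### 4·4. *The binomial case with one or two trials*

Theorem 1 is false for binomial data with $r=1$ or $r=2$. To see this, put $s_i=2\mu_i/r-1$ and $Z_i=2Y_i/r-1$. Give consecutive pairs of coordinates independent copies of a prior on $(-1,1)^2$ that is invariant under exchange of the coordinates and under $s\mapsto-s$. The posterior mean of $s_1$ is then an odd function of $(Z_1,Z_2)$. We show that it can equal $aZ_1+bZ_2$ with $0<b<a$ and $a+b<1$.

For $r=1$, the density $(1+s_1s_2)/4$ gives $a=13/40$ and $b=3/40$.

For $r=2$, take $a=1/2$ and write $m_{pq}=E(s_1^ps_2^q)$. The odd functions are spanned by $Z_1$, $Z_2$, $(2Z_1^2-1)Z_2$ and $Z_1(2Z_2^2-1)$. The residual $s_1-aZ_1-bZ_2$ is orthogonal to them exactly when
$$m_{20}=(1+m_{20})/4+bm_{11},\qquad m_{11}=b(1+m_{20}),$$
$$m_{31}=m_{11}/2+b(m_{20}+m_{22})/2,\qquad m_{22}=(m_{20}+m_{22})/4+bm_{11}.$$
At $b=0$ this linear system is nonsingular, and is solved by the moments of the uniform density. For small $b>0$, its solution is therefore attained by a small invariant polynomial perturbation of that density.

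In both cases the Bayes rule is a centred Haar modulator, with multiplier $a-b$ at the finest level and $a+b$ elsewhere. It has $\gamma_i=2b^2(a-b)^2>0$. With $K=[r/4,3r/4]$, $M=r^2$ and $\kappa$ small, condition (4) holds with prior probability tending to one. Estimators may be truncated to $[0,r]$, so the loss is bounded, and a uniform gain on the set (4) would contradict the optimality of the Bayes rule.
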